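# Minimal perturbation scenarios for the stability of the duality gap in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask how many real parameters must act on the data of a linear semi-infinite program in order to make finite positive duality gaps unstable. The perturbations are linear, have bounded directions, and are fixed before the nominal problem is known. We consider $n\ge3$ variables and an infinite index set $T$, with no continuity assumption on the data. Exactly $n$ parameters are needed for the gap to vanish on the interior of its domain. To make the finite positive gaps nowhere dense, the least number is $n-1$ if $|T|\le|\mathbb R|$, and $n$ otherwise. To make the gap vanish on an open dense part of the interior of its domain, it is $1$, $n-1$ or $n$, according to whether $|T|$ is smaller than, equal to, or larger than $|\mathbb R|$. In particular, for $T=[0,1]$, every scenario with at most $n-2$ parameters admits bounded nominal data whose gap is finite and at least $1$ on a whole ball. For genericity in the whole domain we show that the least number is $n$ or $n+1$.

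**Keywords** Linear semi-infinite programming · Duality gap function · Stability · Genericity · Lower bounds

**Mathematics Subject Classifications (2020)** 90C34, 90C31, 90C46

## 1 Introduction

A linear optimization problem with infinitely many constraints may have a finite positive duality gap, as Duffin and Karlovitz [4] showed. Such gaps tend to disappear when the data are perturbed, and we will measure how much freedom this requires. We first fix the problems under study.

The *primal problem* associated with $\theta=(a,b,c)\in(\mathbb R^n)^T\times\mathbb R^T\times\mathbb R^n$ is

$$P:\ \inf_{x\in\mathbb R^n}\{c'x:\ a_t'x\ge b_t\ \ \forall t\in T\},$$

where the prime denotes transposition. Its *Haar dual* is

$$D:\ \sup_{\lambda\in\mathbb R_+^{(T)}}\Big\{\sum_{t}\lambda_tb_t:\ \sum_{t}\lambda_ta_t=c\Big\},$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions on $T$ with finite support. The *duality gap* $g(\theta)$ is the difference $v(P)-v(D)\in[0,+\infty)$ of the optimal values if both problems are consistent, and $+\infty$ otherwise.

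Goberna, Ridolfi and Vera de Serio [6] studied $g$ in the seven scenarios obtained by declaring some of the blocks $a,b,c$ perturbable. They call a parameter *0-stable* if $g$ vanishes around it. In all scenarios but one (assuming $c\neq0$ in another), every interior point of the domain of $g$ is 0-stable [6, Theorem 2]. The exception is the perturbation of $b$ alone [6, Example 2]. Under further conditions, 0-stability is generic in the domain [6, Theorem 3], which extends a result of Ochoa and Vera de Serio [10] on perturbations of all the data. For infinite $T$, six of the seven parameter spaces have infinite dimension, and the remaining one has dimension $n$.

We determine how far these spaces can be reduced. As in [6], the scenario is fixed first and must serve all nominal data. If it could depend on the data, one direction would close the gap, since it suffices to move $c$ towards the relative interior of the cone generated by the $a_t$ (cf. [7] and [5, Chapter 8]).

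The search for the smallest family of perturbations supporting a generic result was advocated by Bolte, Hochart and Pauwels [1], following Spingarn and Rockafellar [11]. They proved that one parameter yields a constraint qualification for finitely many differentiable definable inequalities. In a different direction, Duffin, Jeroslow and Karlovitz [3] characterized the constraint systems having strong duality for every objective. To our knowledge, no lower bound valid for all linear scenarios has been given before. The closest example, [6, Example 2], concerns one particular scenario.

For $n\geq 3$ we find that the perturbation of $c$ is a smallest scenario for [6, Theorem 2]. If only a generic statement is wanted, exactly one parameter can be saved when $T$ is an interval, and none when $|T|>|\mathbb R|$. Our main construction produces persistent gaps in every scenario with at most $n-2$ parameters, however it couples $a$, $b$ and $c$.

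The paper has four more sections. Section 2 defines linear scenarios and their stability properties. Section 3 constructs small scenarios that remove the gap, and Section 4 constructs gaps that survive all smaller ones. Section 5 collects the exact numbers and treats genericity in the whole domain, where our bounds differ by one.

## 2 Linear scenarios and stability properties

Throughout, $n\ge3$ and $T$ is infinite. We use Euclidean norms and the induced matrix norms. We write $\operatorname{cone}(a)$ for the convex cone generated by $0$ and the $a_t$, and $|T|$ for the cardinality of $T$. The following duality theorem is classical (see [5, Chapter 8] and [6, Section 2]):

$$P\text{ consistent and }c\in\operatorname{rint}\operatorname{cone}(a)\ \Longrightarrow\ g(a,b,c)=0.\tag{1}$$

A *scenario with $k$ parameters* consists of matrices $B_t,C\in\mathbb R^{n\times k}$ and vectors $\beta_t\in\mathbb R^k$, with $\sup_t(\|B_t\|+\|\beta_t\|)<\infty$. It perturbs a nominal triplet $\theta=(a,b,c)$ into

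$$a_t(p)=a_t+B_tp,\qquad b_t(p)=b_t+\beta_t'p,\qquad c(p)=c+Cp\qquad(p\in\mathbb R^k).$$

The boundedness condition says that the data depend continuously on $p$ in the uniform topology used in [6]. Put

$$g_\theta(p):=g(a(p),b(p),c(p)),\quad \operatorname{dom}g_\theta:=\{g_\theta<+\infty\},\quad G_\theta:=\{0<g_\theta<+\infty\}.$$

A parameter $p$ is *0-stable* if $g_\theta$ vanishes on a neighborhood of $p$ in $\mathbb R^k$. We consider four properties of a scenario, each required **for every** $\theta$:

- **(P1)** Every point of $\operatorname{int}\operatorname{dom}g_\theta$ is 0-stable.
- **(P2)** $G_\theta$ is nowhere dense in $\mathbb R^k$.
- **(P3)** The 0-stable parameters are dense in $\operatorname{int}\operatorname{dom}g_\theta$.
- **(P4)** The 0-stable parameters are dense in $\operatorname{dom}g_\theta$.

Properties (P1) and (P4) are the conclusions of Theorems 2 and 3 of [6]. Each of (P1), (P2) and (P4) implies (P3).

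Given a scenario and $\theta$, define

$$K(p):=\{d\in\mathbb R^n:\ c(p)'d\le0,\ a_t(p)'d\ge0\ \ \forall t\},\qquad F:=\{p:K(p)\ne\{0\}\}.$$

**Lemma 1** *The following statements hold:*

*(i) $F$ is closed, and $p\notin F$ if and only if $c(p)\in\operatorname{int}\operatorname{cone}(a(p))$.*

*(ii) If $p\notin F$ and the primal problem at $p$ is consistent, then $g_\theta(p)=0$. Hence $G_\theta\subset F$.*

*(iii) If $p\in F\cap\operatorname{dom}g_\theta$, then $c(p)$ is a positive combination of at most $n-1$ vectors $a_t(p)$.*

*Proof* Closedness follows from the compactness of the unit sphere, and the equivalence in (i) from the separation theorem. Then (1) gives (ii). In (iii), Carathéodory's theorem expresses $c(p)$ as a positive combination of linearly independent vectors $a_t(p)$. By (i), there cannot be $n$ of them. □

## 3 Scenarios that remove the duality gap

### 3.1 Two elementary scenarios

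**Proposition 1** *The scenario $k=n$, $C=I$, $B_t=0$, $\beta_t=0$ satisfies (P1), (P2) and (P3).*

*Proof* This is scenario 7 of [6]. The domain of $g_\theta$ is empty or equal to the convex set $\operatorname{cone}(a)-c$. By (1), $G_\theta$ lies in the boundary of this set. □

**Proposition 2** *If $|T|<|\mathbb R|$, some scenario with one parameter satisfies (P3).*

*Proof* Take distinct $\tau_t\in(0,1]$, and put $B_t=(1,\tau_t,\dots,\tau_t^{n-1})'$, $C=(1,0,\dots,0)'$ and $\beta_t=0$. By Lemma 1(iii), each $p\in F\cap\operatorname{dom}g_\theta$ is a root of

$$\det[(a_t(p))_{t\in S},\,c(p)]$$

for some $S\subset T$ with $|S|=n-1$. The coefficient of $p^n$ is a nonzero Vandermonde determinant, so $|F\cap\operatorname{dom}g_\theta|\le|T|$. Thus every open interval contained in the domain meets the open complement of $F$, and Lemma 1(ii) applies. □

### 3.2 A scenario with $n-1$ parameters

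Suppose that $|T|\le|\mathbb R|$, and let $k=n-1$, $C=0$ and $\beta_t=0$. Choose the matrices $B_t$ so that all their entries, taken together, are algebraically independent over $\mathbb Q$. This is possible because $\mathbb R$ has transcendence degree $|\mathbb R|$. After adding rational numbers to the entries, we may assume that

$$\Big\|B_t-\begin{pmatrix}I_{n-1}\\0\end{pmatrix}\Big\|\le\frac12\qquad\forall t\in T.$$

Every nontrivial nonnegative combination of the $B_t$ then has rank $n-1$. The next two lemmas refer to this scenario.

**Lemma 2** *If $c\ne0$ and $|S|=n-1$, the polynomial $\Delta_S(p):=\det[(a_t(p))_{t\in S},\,c]$ is not identically zero.*

*Proof* Its homogeneous part of degree $n-1$ is $\det[(B_tp)_{t\in S},\,c]$. It suffices to show that the linear map sending $c$ to this polynomial is injective.

Replace for a moment the $n-1$ matrices by those of the maps $p\mapsto p_1e_i+p_2e_{i+1}$, $1\le i\le n-1$, where the $e_i$ are the canonical vectors. The polynomial becomes $\sum_i\pm c_ip_1^{i-1}p_2^{n-i}$, so the linear map is injective in that case. Hence one of its $n\times n$ minors is a nonzero integer polynomial in the entries of the matrices. It cannot vanish at algebraically independent entries. □

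The proof of the next lemma is a version of Minty's argument for monotone operators [9].

**Lemma 3** *Let $p\in\operatorname{int}F$ be such that $c$ and the $a_t(p)$, $t\in T$, span $\mathbb R^n$. Suppose that $\sum_{t\in S}\lambda_ta_t(p)=\sigma c$, with $S$ finite, all $\lambda_t>0$ and $\sigma>0$. Put $W=\sum_{t\in S}\lambda_tB_t$. Then there is $d\ne0$ such that*

$$W'd=0,\qquad c'd=0,\qquad a_t(p)'d=0\quad\forall t\in S.$$

*Proof* Every $d\in K(p)$ satisfies the last two conditions, since $0\le\sum\lambda_ta_t(p)'d=\sigma c'd\le0$. By the spanning assumption, the closed convex cone $K(p)\neq\{0\}$ is pointed, so it has a compact convex base $Y$.

Suppose that $0\notin W'Y$. Then some $h\in\mathbb R^{n-1}$ satisfies $(Wh)'d<0$ for all $d\in K(p)\setminus\{0\}$. For large $i$, choose a unit vector $d_i\in K(p+h/i)$. We have

$$0\le\sum_{t\in S}\lambda_ta_t(p+h/i)'d_i=\sigma c'd_i+\tfrac1i(Wh)'d_i\le\tfrac1i(Wh)'d_i.$$

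A cluster point of $(d_i)$ is a unit vector $d\in K(p)$ with $(Wh)'d\ge0$, a contradiction. □

**Theorem 1 (Saving one parameter)** *If $|T|\le|\mathbb R|$, the above scenario, which has $n-1$ parameters and perturbs only $a$, satisfies (P2) and (P3).*

*Proof* Fix $\theta$. If $c=0$, both optimal values vanish whenever the primal problem is consistent, so $G_\theta=\emptyset$. Let $c\ne0$.

Extend the entries of the $B_t$ to a transcendence basis $\mathcal X$ of $\mathbb R$ over $\mathbb Q$. Every map $\mathcal X\to\mathbb R$ extends to a derivation $\partial:\mathbb R\to\mathbb R$, that is, an additive map obeying the product rule. Moreover, a derivation that vanishes on a subfield vanishes on the numbers algebraic over it [8, Chapter VIII, §5].

The coordinates of $c$ are algebraic over $\mathbb Q(\mathcal X_0)$ for some finite $\mathcal X_0\subset\mathcal X$. Let $T_0$ be a finite set of at least $n-1$ indices which contains every $t$ such that $B_t$ has an entry in $\mathcal X_0$. Let $\Sigma$ be the union of the zero sets of the $\Delta_S$ with $S\subset T_0$ and $|S|=n-1$. By Lemma 2, $\Sigma$ is closed and nowhere dense. So is $\operatorname{bd}F$, and it suffices to prove that $G_\theta\subset\Sigma\cup\operatorname{bd}F$.

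Otherwise, by Lemma 1(ii), there is $p\in G_\theta$ in the open set $(\operatorname{int}F)\setminus\Sigma$. The spanning assumption of Lemma 3 holds throughout this open set. By Lemma 1(iii), we can write $c=\sum_{t\in S}\lambda_ta_t(p)$ with $\lambda_t>0$ and $1\le|S|\le n-1$. Since $p\notin\Sigma$, there is $s\in S\setminus T_0$.

Let $W$ and $d$ be as in Lemma 3. As $W$ has rank $n-1$, its range is $d^\perp$. Hence

$$Wv=c\quad\text{for some }v\ne0.\tag{2}$$

It follows that $\sum_{t\in S}\lambda_ta_t(p+\varepsilon v)=(1+\varepsilon)c$. For small $\varepsilon>0$, Lemma 3 applies at $p+\varepsilon v$ with the same $W$. Since $\ker W'=\mathbb Rd$, it gives $a_t(p+\varepsilon v)'d=0$ for $t\in S$. Therefore

$$d'B_tv=0\qquad\forall t\in S.\tag{3}$$

Take a derivation with $\partial B_s=dv'$ (entrywise) which vanishes on the rest of $\mathcal X$. Then $\partial c=0$, and applying $\partial$ to (2) gives

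$$\lambda_s\|v\|^2d+\sum_{t\in S}(\partial\lambda_t)B_tv+W\,\partial v=0.$$

Multiplying by $d'$ and using (3) and $W'd=0$, we get $\lambda_s\|v\|^2\|d\|^2=0$, a contradiction. □

## 4 Persistence of the duality gap

In this section the scenario is arbitrary, and the nominal data are chosen against it.

### 4.1 A gap at an interior point

**Theorem 2 (Failure of 0-stability)** *For every scenario with $k\le n-1$ there is a bounded $\theta$ such that $0\in\operatorname{int}\operatorname{dom}g_\theta$ and $g_\theta(0)\ge1$.*

*Proof* Take $S\subset T$ with $|S|=nk+n$, put $W=\sum_{t\in S}B_t-C$, and choose a unit vector $d$ with $W'd=0$. The space $H=\{\mu\in\mathbb R^S:\sum\mu_tB_t=0\}$ has dimension at least $n$. We can therefore choose $a_t\in d^\perp$, $t\in S$, such that $\mu\mapsto\sum\mu_ta_t$ maps $H$ onto $d^\perp$. After a small change of these vectors, $c:=\sum_{t\in S}a_t\ne0$.

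Take a linear map $p\mapsto\mu(p)\in H$ with $\sum\mu_t(p)a_t=-Wp$. Then

$$\sum_{t\in S}(1+\mu_t(p))a_t(p)=c-Wp+\sum_{t\in S}B_tp=c(p),$$

so the dual problem is consistent for small $p$.

Put $b_t=-L<0$ for $t\in S$. For $t\notin S$, put $a_t=c+\varepsilon_td$ and $b_t=-1$, where $\varepsilon_t\in(0,1]$ and $\inf\varepsilon_t=0$. The point $x=0$ is primal feasible for small $p$. At $p=0$ we have $v(P)\ge-1$. Multiplication by $d$ shows that every dual feasible point is supported on $S$, whence $v(D)\le-L\|c\|/\max_{t\in S}\|a_t\|$. It remains to take $L$ large. □

### 4.2 From supporting hyperplanes to gaps

To keep the gap open on a large set, we keep $c(p)$ on a moving hyperplane $d(p)^\perp$ that supports $\operatorname{cone}(a(p))$. Finitely many of the $a_t(p)$ stay on this hyperplane, and others touch it at prescribed parameters. From now on,

$$M_t:=B_t',\qquad\Gamma:=C'.$$

A *frame* consists of a closed ball $U\subset\mathbb R^k$ of positive radius centered at $0$, a finite set $S\subset T$, vectors $c$, $e$ and $a_s$ $(s\in S)$, and a continuous map $d:U\to\mathbb R^n$. We require, for all $p\in U$, that $c(p)$ and the $a_s(p)$, $s\in S$, be linearly independent, and that

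$$c(p)'d(p)=0,\qquad a_s(p)'d(p)=0\quad(s\in S),\qquad e'd(p)\ge1.\tag{4}$$

If $d(0)\ne0$ and $c,(a_s)$ are independent, only the equalities need checking. The other requirements are met by choosing $e$ and shrinking $U$.

Given $t\notin S$, $q\in U$, $\mu>0$ and $\lambda\in\mathbb R^S_+$, put

$$\psi(p):=(p-q)'\Big(\mu M_t+\sum_{s\in S}\lambda_sM_s-\Gamma\Big)d(p),\qquad\delta(t,q,\mu,\lambda):=-\min_U\psi\ge0.$$

**Lemma 4** *Suppose that a frame, a number $\kappa\ge1$, an infinite set $T_1\subset T\setminus S$ and a sequence of distinct indices $t_i\notin S$ satisfy:*

*(A) For all $t\in T_1$ and $q\in U$ there are $\mu\ge1/\kappa$ and $\lambda\in[0,\kappa]^S$ with $\delta(t,q,\mu,\lambda)=0$.*

*(B) For every sequence $(q_i)$ in $U$ there are $\mu_i\in[1/\kappa,\kappa]$ and $\lambda^i\in[0,\kappa]^S$ with $\delta_i:=\delta(t_i,q_i,\mu_i,\lambda^i)\to0$.*

*Then, for every $Q\subset U$ with $|Q|\le|T_1|$, there is a bounded $\theta$ such that $g_\theta\ge1$ on $U$ and $g_\theta<+\infty$ on $Q$.*

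Observe that if (A) holds with $\mu\le\kappa$, then (B) holds for any distinct indices $t_i\in T_1$.

*Proof* Given $(t,q,\mu,\lambda)$ and $\varepsilon\ge0$, the choice

$$a_t:=\frac1\mu\Big(c(q)-\sum_{s\in S}\lambda_sa_s(q)+\varepsilon e\Big)-B_tq\tag{5}$$

gives

$$\mu a_t(p)+\sum_{s\in S}\lambda_sa_s(p)=c(p)+\varepsilon e+\Big(\mu B_t+\sum_{s\in S}\lambda_sB_s-C\Big)(p-q).\tag{6}$$

By (4), it follows that $\mu a_t(p)'d(p)\ge\varepsilon-\delta(t,q,\mu,\lambda)$ on $U$.

After passing to a subsequence of $(t_i)$, we can assign distinct indices $t(q)\in T_1\setminus\{t_1,t_2,\dots\}$ to the points $q\in Q$. Let $(q_i)$ be a sequence in $U$ having every point of $U$ as a cluster point. We define $a_t$ outside $S$ as follows.

- For the *touching* indices $t(q)$, use (5) with the multipliers in (A) and $\varepsilon=0$.
- For $t_i$, use (5) with $q_i$, the multipliers in (B), and $\varepsilon=\delta_i+1/i$.
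- For all other $t\notin S$, let $a_t$ be one fixed multiple of $e$, so large that $a_t(p)'d(p)>0$ on $U$.

These vectors are bounded. On $U$ we have $a_t(p)'d(p)\ge0$ for all $t$, and the inequality is strict unless $t\in S$ or $t$ is touching.

Let $\sigma=\sup\{|\beta_t'p|:t\in T,\ p\in U\}$. Put $b_t=-\sigma-L$ for touching indices, where $L\ge1$, and $b_t=-\sigma-1$ otherwise. Fix $p\in U$. Then $b_t(p)\le-1$ for all $t$, so $x=0$ is primal feasible.

Let $x$ be any primal feasible point. Multiply (6) for $t_i$ by $x$, and pass to the limit along a subsequence with $q_i\to p$. This gives

$$c(p)'x\ge-\gamma,\qquad\gamma:=(|S|+1)\kappa(2\sigma+1).$$

Now let $\nu$ be dual feasible at $p$. Multiplication by $d(p)$ shows that its support contains only touching indices and indices of $S$. Put

$$\eta:=\min_{q\in U}\operatorname{dist}\big(c(q),\operatorname{span}\{a_s(q):s\in S\}\big)>0,\qquad\alpha:=\sup_{t\in T,\,q\in U}\|a_t(q)\|.$$

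The total weight of $\nu$ on the touching indices is at least $\eta/\alpha$, so its objective value is at most $-L\eta/\alpha$. The numbers $\gamma,\eta,\alpha$ do not depend on $L$. Taking $L\eta/\alpha\ge\gamma+1$, we get $g_\theta\ge1$ on $U$.

Finally, for $q\in Q$, identity (6) with $t=t(q)$ and $p=q$ provides a dual feasible point. □

*Remark 1* Suppose that a vector $d\ne0$ satisfies $\Gamma d=0$ and $M_td=0$ for all $t$ in an infinite set $T_1$. Take $S=\emptyset$, $d(p)\equiv d$ and $c\in d^\perp\setminus\{0\}$. Then $\psi\equiv0$ for $t\in T_1$, and Lemma 4 applies with $\mu=1$.

**Theorem 3 (Large index sets)** *If $|T|>|\mathbb R|$, then for every scenario with $k\le n-1$ there is a bounded $\theta$ such that $1\le g_\theta<+\infty$ on a ball around $0$.*

*Proof* There are at most $|\mathbb R|$ matrices of size $k\times n$, so some set $T_1=\{t:M_t=M\}$ has cardinality at least $|\mathbb R|$. Choose $\mu_0>0$ at which $\mu M-\Gamma$ has maximal rank. Since $k<n$, there is a smooth curve $u(\mu)\ne0$, defined near $\mu_0$, with $(\mu M-\Gamma)u(\mu)=0$. If $Mu(\mu_0)=0$, Remark 1 applies with $Q=U$.

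Otherwise $(\mu_0M-\Gamma)\dot u(\mu_0)=-Mu(\mu_0)\ne0$, so $u(\mu_0)$ and $\dot u(\mu_0)$ are independent. Choose $c$ with $c'u(\mu_0)=0$ and $c'\dot u(\mu_0)=1$. The implicit function theorem gives $\mu(p)$ with $\mu(0)=\mu_0$ and $c(p)'u(\mu(p))=0$. Thus $S=\emptyset$ and $d(p)=u(\mu(p))$ define a frame.

Take $U$ so small that $\mu(U)$ lies in an interval of positive numbers on which every function $c(q)'u(\cdot)$, $q\in U$, is increasing. We have $Md(p)=\Gamma d(p)/\mu(p)$ and $(p-q)'\Gamma d(p)=-c(q)'d(p)$. For $t\in T_1$ and the multiplier $\mu(q)$, this gives

$$\psi(p)=\frac{\mu(p)-\mu(q)}{\mu(p)}\;c(q)'u(\mu(p))\ge0,$$

because $c(q)'u(\cdot)$ vanishes at $\mu(q)$. Apply Lemma 4 with $Q=U$. □

### 4.3 Scenarios with at most $n-2$ parameters

Let now $k\le n-2$, with $T$ any infinite set. The matrices $M_t$ may all be different, and we first extract a convenient part of the scenario.

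Call a subset of $T$ *small* if its cardinality is less than $|T|$. Finite unions of small sets are small. Let $\mathcal N\subset\mathbb R^{k\times n}$ be a linear subspace of least dimension such that $T_2:=\{t:M_t\in\mathcal N\}$ is not small. Then

$$\{t:M_t\in\mathcal N_1\}\text{ is small for every proper subspace }\mathcal N_1\subset\mathcal N.\tag{7}$$

Let $\rho\le n-2$ be the maximal rank on the affine space $\mathcal A:=\mathcal N-\Gamma$, and call its elements of rank $\rho$ *regular*. Write the characteristic polynomial of $W'W$, for $W\in\mathcal A$, as $\xi^{n-\rho}\chi_W(\xi)$. Then $W$ is regular if and only if $\chi_W(0)\ne0$. In that case the orthogonal projector onto $\ker W$ is

$$\Pi(W)=\chi_W(W'W)/\chi_W(0),\tag{8}$$

a bounded rational function of $W$.

Let $Z$ be the union of the kernels of the regular elements, and put

$$X:=\operatorname{span}Z,\qquad j:=\max_{d\in Z}\dim\mathcal Nd.$$

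For $d\in Z$ we have $\Gamma d\in\mathcal Nd$, and hence $\mathcal Ad\subset\mathcal Nd$. We denote by $\|N\|_X$ the norm of the restriction of a matrix $N$ to $X$. In the next two lemmas we assume that $j\ge1$.

**Lemma 5** *There are $E\in\mathcal A$ with $\|E\|_X>0$, and positive numbers $\mu_t$ bounded away from zero, such that none of the sets*

$$T(\varepsilon):=\{t\in T_2:\|\mu_tM_t-\Gamma-E\|_X<\varepsilon\},\qquad\varepsilon>0,$$

*is small. Moreover, one of the following holds:*

*(i) $\mu_t$ is constant.*

*(ii) $\|\Gamma\|_X=0$, and $\|M_{t_i}\|_X\to0$ for some sequence of distinct indices.*

*Proof* By compactness, a bounded family in a finite-dimensional space, indexed by a set that is not small, has a *complete accumulation point*. This is a point each of whose neighborhoods contains the members of the family for $|T|$ many indices.

Let $N_*\in\mathcal N$ be such a point for $(M_t)_{t\in T_2}$. If $N_*$ or $\Gamma$ is nonzero on $X$, choose $\mu\in\{1,2\}$ such that $E:=\mu N_*-\Gamma$ is nonzero on $X$, and put $\mu_t=\mu$.

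Otherwise (ii) holds. Since $j\ge1$, (7) shows that the indices $t\in T_2$ with $\|M_t\|_X=0$ form a small set. Put $\mu_t=1$ for these and $\mu_t=1/\|M_t\|_X$ for the others. The restrictions of the $\mu_tM_t$ to $X$ have a complete accumulation point of norm $1$, which is the restriction of some $N\in\mathcal N$. Take $E=N-\Gamma$. □

The next lemma selects the constraints that will stay on the moving hyperplane. Its second step uses the idea behind the interpolation lattices of Chung and Yao [2].

**Lemma 6** *There are $S\subset T_2$ with $|S|=j$, a vector $\lambda^0\in\mathbb R^S$ with positive entries, and a smooth map $u(z,w)\in X$, defined near $(0,0)\in\mathbb R^S\times\mathbb R$, such that:*

*(i) $\big(E+\sum_{s\in S}(\lambda_s^0+z_s)M_s\big)u(z,w)=0$.*

*(ii) The vectors $M_su(z,w)$, $s\in S$, form a basis of $\mathcal Nu(z,w)$.*

*(iii) $u(0,0)$ and $\partial_wu(0,0)$ are linearly independent.*

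*Proof* *Step 1: general position.* Each of the conditions $\dim\mathcal N\Pi(W)x=j$ and $E\Pi(W)x\ne0$ holds for some $(W,x)\in\mathcal A\times\mathbb R^n$ with $W$ regular. By (8), each holds outside a proper algebraic subset. Hence there are a regular $W_0$ and $d_0\in\ker W_0$ such that $V:=\mathcal Nd_0$ has dimension $j$ and $0\ne Ed_0\in V$.

Choose indices in $T_2$, relabeled $1,\dots,m$, such that $M_1,\dots,M_m$ is a basis of $\mathcal N$ and

$$\text{any }j\text{ of the vectors }Ed_0,M_1d_0,\dots,M_md_0\text{ are linearly independent.}\tag{9}$$

By (7), they can be chosen one at a time, as each new matrix only has to avoid finitely many proper subspaces of $\mathcal N$. The matrices $W(\lambda):=E+\sum_i\lambda_iM_i$, $\lambda\in\mathbb R^m$, fill $\mathcal A$.

For small $y\in\mathbb R^j$, put

$$\phi(y):=\Pi\Big(W_0+\sum_{i\le j}y_iM_i\Big)d_0\in Z,$$

and let $J$ be the Jacobian of $\phi$ at $0$. Differentiating $(W_0+\sum y_iM_i)\phi(y)=0$ gives $W_0J=-[M_1d_0,\dots,M_jd_0]$. Fix a linear map $\Phi:\mathbb R^k\to\mathbb R^j$ that is injective on $V$. The polynomial

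$$\Delta(\lambda):=\det(\Phi W(\lambda)J)$$

has degree at most $j$, and it is nonzero at the point where $W(\lambda)=W_0$.

*Step 2: reduction to $j$ indices.* For $I\subset\{1,\dots,m\}$ with $|I|\ge j$, put

$$\Lambda_I:=\{\lambda:\ W(\lambda)d_0=0,\ \lambda_i=0\ \ \forall i\notin I\}.$$

By (9), this is an affine space of dimension $|I|-j$. If $|I|=j$, its only point has $\lambda_i\ne0$ for all $i\in I$.

If $|I|>j$, the sets $\Lambda_{I\setminus\{i\}}$, $i\in I$, are distinct hyperplanes of $\Lambda_I$. Indeed, for $l\in I\setminus\{i\}$, any $j$-element subset of $I\setminus\{i\}$ containing $l$ gives a point of $\Lambda_{I\setminus\{i\}}$ outside $\Lambda_{I\setminus\{l\}}$. A nonzero polynomial of degree at most $j$ on $\Lambda_I$ cannot vanish on all these $|I|>j$ hyperplanes.

Starting with $I=\{1,\dots,m\}$, we may therefore delete indices one at a time while $\Delta$ remains not identically zero on $\Lambda_I$. We end with a set $S$ of $j$ indices and $\bar\lambda\in\mathbb R^S$ such that $W(\bar\lambda)d_0=0$ and $\Delta(\bar\lambda)\ne0$. Here $\mathbb R^S$ is regarded as a coordinate subspace of $\mathbb R^m$.

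By the implicit function theorem, for $W\in\mathcal A$ near $W(\bar\lambda)$ the equation $\Phi W\phi(y)=0$ has a continuous solution $y(W)$ near $0$. For small $y$, the vectors $\Phi M_s\phi(y)$, $s\in S$, are independent. Since $\dim\mathcal N\phi(y)\le j$, the map $\Phi$ is injective on $\mathcal N\phi(y)$, a space which contains $W\phi(y)$. Consequently,

$$W\phi(y(W))=0,\quad\text{and the vectors }M_s\phi(y(W)),\ s\in S,\text{ are independent.}\tag{10}$$

*Step 3: positive coefficients.* For $\lambda\in\mathbb R^S$, put $W(\lambda,\varepsilon)=(1-\varepsilon)W(\lambda)+\varepsilon W_0\in\mathcal A$. This matrix is regular at $\varepsilon=1$. Thus the denominator in (8) is $\varepsilon^r\pi(\lambda,\varepsilon)$ for some $r\geq0$ and some polynomial $\pi$ with $\pi(\cdot,0)\not\equiv0$. As $\Pi$ is bounded, the numerator is also divisible by $\varepsilon^r$. Hence

$$\Pi_0(\lambda):=\lim_{\varepsilon\to0}\Pi(W(\lambda,\varepsilon))$$

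exists and is a smooth rational function on the open dense set $\Omega=\{\pi(\cdot,0)\ne0\}$. Its values are projectors of rank $n-\rho\ge2$, with range in $\ker W(\lambda)\cap\operatorname{cl}Z$.

Take $\lambda^1\in\Omega$ near $\bar\lambda$, and put $u^1=\phi(y(W(\lambda^1)))$. Applying (10) to $W(\lambda^1,\varepsilon)$ and letting $\varepsilon\to0$, we get $\Pi_0(\lambda^1)u^1=u^1$. So the vectors $M_s\Pi_0(\lambda)u^1$, $s\in S$, are independent at $\lambda^1$. By rationality, they are independent outside a proper algebraic set, and in particular at some $\lambda^0\in\Omega$ with positive entries.

Choose $u^2$ in the range of $\Pi_0(\lambda^0)$, independent of $\Pi_0(\lambda^0)u^1$, and define

$$u(z,w):=\Pi_0(\lambda^0+z)(u^1+wu^2).$$

Statements (i) and (iii) are immediate. Statement (ii) follows because $\dim\mathcal Nd\le j$ on $\operatorname{cl}Z\subset X$. □

**Theorem 4 (Persistent gaps)** *For every scenario with $k\le n-2$ there is a ball $U$ around $0$ with the following property. For each $Q\subset U$ with $|Q|\le|T|$ there is a bounded $\theta$ such that*

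$$g_\theta\ge1\ \text{ on }U\qquad\text{and}\qquad g_\theta<+\infty\ \text{ on }Q.$$

*In particular, $Q$ can always be dense in $U$, and $Q=U$ is allowed if $|T|\ge|\mathbb R|$.*

*Proof* If $j=0$, apply Remark 1 to $T_2$ and any nonzero $d\in Z$. Suppose that $j\ge1$, and use the notation of Lemmas 5 and 6.

*The frame.* At $(0,0)$, the matrix $E+\sum\lambda^0_sM_s$ annihilates $u$ and $\partial_wu$, and sends $\partial_{z_s}u$ to $-M_su$. By Lemma 6, the $j+2$ vectors $u$, $\partial_wu$ and $\partial_{z_s}u$ are therefore independent. Choose $c$ and $a_s$ such that $c'\partial_wu=1$ and $a_s'\partial_{z_s}u=1$, while their other products with these vectors vanish. Then $c$ and the $a_s$ are independent. Let $A(p)$ be the matrix with rows $a_s(p)'$.

By Lemma 6(i), $\Gamma u\in\mathcal Nu$. So for every $N\in\mathcal N+\mathbb R\Gamma$ we can write

$$Nu(z,w)=\sum_{s\in S}\ell_N(z,w)_s\,M_su(z,w).$$

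The smooth map $\ell_N$ is linear in $N$, and $\ell_E(z,w)=-\lambda^0-z$. Since $u$ takes values in $X$, the $C^1$ norm of $\ell_N$ on a fixed small ball is at most a constant times $\|N\|_X$.

The function $c'u(z,w)-\ell_\Gamma(z,w)'A(0)u(z,w)$ vanishes at the origin, where its derivative in $w$ is $1$. Hence it vanishes on a smooth graph $w=w(z)$ with $w(0)=0$. Put $\tilde u(z)=u(z,w(z))$.

The Jacobian of $A(0)\tilde u(z)$ at $0$ is the identity. Thus $A(p)\tilde u(z)=0$ has a smooth solution $z(p)$ with $z(0)=0$. Define $d(p)=\tilde u(z(p))$. Then $a_s(p)'d(p)=0$, that is, $p'M_sd(p)=-a_s'd(p)$. With $\ell_\Gamma$ evaluated at $(z(p),w(z(p)))$, we get

$$c(p)'d(p)=c'd(p)+p'\Gamma d(p)=c'd(p)-\ell_\Gamma'A(0)d(p)=0.$$

We have obtained a frame on every sufficiently small ball $U$.

*Condition (A).* Put

$$f_t(z):=-\ell_{\mu_tM_t-\Gamma}(z,w(z)),\qquad h_q(z):=A(q)\tilde u(z).$$

For $t\in T(\varepsilon)$, the map $f_t$ differs from $z\mapsto\lambda^0+z$ by $O(\varepsilon)$ in the $C^1$ norm. Choose a small closed ball $Y$ around $z=0$, then $U$ with $z(U)\subset Y$, and then $\varepsilon$, so that for all $t\in T(\varepsilon)$ and $q\in U$:

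- the entries of $f_t$ are positive and uniformly bounded on $Y$;
- the Jacobians of $f_t$ and $h_q$ are within $1/4$ of the identity on $Y$.

Let $T_1=T(\varepsilon)\setminus S$, a set of cardinality $|T|$. Given $t\in T_1$ and $q\in U$, put $\zeta=z(q)$, $\mu=\mu_t$ and $\lambda=f_t(\zeta)$. For $p\in U$ and $z=z(p)$ we have

$$\Big(\mu M_t+\sum_s\lambda_sM_s-\Gamma\Big)d(p)=\sum_s\big(f_t(\zeta)-f_t(z)\big)_sM_sd(p).$$

Since $h_q(\zeta)=0$, we also have

$$(p-q)'M_sd(p)=(a_s(p)-a_s(q))'d(p)=\big(h_q(\zeta)-h_q(z)\big)_s.$$

Both $f_t(\zeta)-f_t(z)$ and $h_q(\zeta)-h_q(z)$ are within $\|\zeta-z\|/4$ of $\zeta-z$. Hence

$$\psi(p)=\big(f_t(\zeta)-f_t(z)\big)'\big(h_q(\zeta)-h_q(z)\big)\ge\tfrac7{16}\|\zeta-z\|^2\ge0,$$

which proves (A) for large $\kappa$.

*Condition (B).* In case (i) of Lemma 5, it follows from (A). In case (ii), use the indices $t_i$ given there, omitting those in $S$, with $\mu_i=1$ and $\lambda^i=0$. Since $d(p)\in X$, we get $\delta_i=O(\|M_{t_i}\|_X)\to0$.

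Lemma 4 completes the proof. □

*Remark 2* In Theorems 2–4, $x=0$ is a strong Slater point for all small $p$, so the gaps are not caused by primal ill-posedness. The absence of a continuity assumption is essential. For continuous data on a compact Hausdorff space $T$, a Slater point excludes a finite positive gap [5]. Within that class, the one-parameter scenario $b_t(p)=b_t+p$ already satisfies (P1).

## 5 Minimal scenarios

**Theorem 5 (The least number of parameters)** *Let $n\ge3$ and let $T$ be infinite. Table 1 gives the least number of parameters of a scenario with each of the properties (P1)–(P3). The numbers are the same if the properties are required only for bounded nominal data.*

| Property | $\lvert T\rvert<\lvert\mathbb R\rvert$ | $\lvert T\rvert=\lvert\mathbb R\rvert$ | $\lvert T\rvert>\lvert\mathbb R\rvert$ |
|---|---|---|---|
| (P1) | $n$ | $n$ | $n$ |
| (P2) | $n-1$ | $n-1$ | $n$ |
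| (P3) | $1$ | $n-1$ | $n$ |

Table 1

*Proof* The upper bounds are Propositions 1 and 2 and Theorem 1. Theorem 2 gives the lower bounds in the first row and, for $k=0$, the lower bound $1$. Theorem 3 gives those in the last column. The remaining ones follow from Theorem 4, with $Q$ countable and dense for (P2), and with $Q=U$ for (P3). All these counterexamples are bounded. □

We finish with (P4), which also concerns the boundary of the domain. Here some of our counterexamples have unbounded data, as is allowed in [6].

**Theorem 6 (Generic 0-stability in the whole domain)** *Let $n\ge3$ and let $T$ be infinite.*

*(i) Some scenario with $n+1$ parameters and $C=0$ satisfies (P4).*

*(ii) No scenario with $k\le n$ and $\operatorname{rank}C<n$ satisfies (P4).*

*Hence the least number of parameters for (P4) is $n$ or $n+1$, and it is $n+1$ among the scenarios that keep $c$ fixed.*

*Proof* (i) For $(p,r)\in\mathbb R^n\times\mathbb R$, use the data $(a_t+B_tp,\ b_t+r,\ c)$. Here the $B_t$ are square matrices with $\|B_t-I\|\le1/2$, and those indexed by some finite set $S$ span $\mathbb R^{n\times n}$. As $\theta$ is arbitrary, it suffices to approximate $(0,0)$ when it lies in the domain.

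Let $x$ and $\lambda$ be primal and dual feasible for $\theta$. The point $x$ remains feasible on the open set $O=\{(p,r):r<-2\|x\|\|p\|\}$. If $c=0$, the gap vanishes on $O$ and we are done.

If $c\ne0$, then $\lambda\ne0$. Obtain $\lambda^\varepsilon$ by adding $\varepsilon>0$ to each $\lambda_t$, $t\in S$. The matrices $W_\varepsilon=\sum\lambda^\varepsilon_tB_t$ have uniformly bounded inverses. For $\sigma>0$, put

$$p=W_\varepsilon^{-1}\Big(\sigma c-\varepsilon\sum_{t\in S}a_t\Big),\qquad\text{so that}\qquad\sum_t\lambda_t^\varepsilon(a_t+B_tp)=(1+\sigma)c.$$

The vectors $a_t+B_tp$, $t\in S$, are affine in $\sigma$, and their slopes $B_tW_\varepsilon^{-1}c$ span $\mathbb R^n$. So, for fixed $\varepsilon$, they span $\mathbb R^n$ for all but finitely many $\sigma$. For such $\sigma$, $c$ is interior to the perturbed cone, and by Lemma 1 every $(p,r)\in O$ with this $p$ is 0-stable. Letting $\varepsilon,\sigma\to0$ produces such points arbitrarily close to $(0,0)$.

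(ii) In each case we give $\theta$ with $0\in\operatorname{dom}g_\theta$ and no 0-stable parameter near $0$.

If $C\ne0$, take $e\notin\operatorname{range}C$, and put $c=0$, $a_t=e$ and $b_t=-1$. For small $p$, $\operatorname{cone}(a(p))$ meets $\operatorname{range}C$ only at $0$. Near $0$ the domain is therefore $\ker C$, which has empty interior.

Let $C=0$. Fix $s\in T$ and an unbounded family of numbers $i_t\ge1$, $t\ne s$.

If $B_s$ is not onto, choose orthonormal vectors $c,e$ with $B_s'e=0$. Put $a_s=c$, $a_t=e+i_tc$ for $t\ne s$, and $b\equiv-1$. For small $p$, the point $x=0$ is feasible. Dividing the constraints by $i_t$ shows that $c'x\ge0$ for every feasible $x$, so the primal value is $0$. Multiplication by $e$ shows that a dual feasible point is supported on $s$. It is then unique and has negative value. Thus $g_\theta>0$ near $0$, and $g_\theta(0)=1$.

If $B_s$ is onto, then $k=n$ and some $x^0$ satisfies $B_s'x^0=\beta_s$. For orthonormal $c,e$, put

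$$a_s=c,\quad b_s=c'x^0,\qquad a_t=i_te-i_t^2c,\quad b_t=a_t'x^0+1\quad(t\ne s).$$

In the variable $y=x-x^0$, the constraints read

$$a_s(p)'y\ge0,\qquad a_t(p)'y\ge1+p'(\beta_t-B_t'x^0)\quad(t\ne s).$$

At $p=0$, the point $y=e$ is feasible and $c=a_s$, so $0$ is in the domain. For small $p$, the right-hand sides with $t\neq s$ are positive. Let $y$ and $\lambda$ be primal and dual feasible at such a $p$. Dividing by $i_t^2$ gives $c'y\le0$, while $c'y=\sum\lambda_ta_t(p)'y$. Hence $\lambda$ is supported on $s$, which forces $B_sp\in\mathbb Rc$. Near $0$ the domain is thus contained in a line. □

We have not decided whether (P4) can hold when $k=n$ and $C$ is invertible. This is the only case separating the two bounds in Theorem 6.
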